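\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{mathtools,amsmath,amssymb}

\def\Rset{\mathbb{R}}
\def\cR{{\cal R}}
\def\cN{{\cal N}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{\LARGE \bf
The Least Overshoot of the Adult Population\\ in {\em Wolbachia} Replacement of Dengue Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
Releasing Wolbachia-infected mosquitoes adds insects to the population that one wants to replace.
We ask how far the total number of adults has to rise above its natural level.
The setting is the two-stage model of \cite{BACS,B19}, with complete cytoplasmic incompatibility and a smooth increasing larval loss rate, started at the wild equilibrium.
When the releases may last a time $T$, the least overshoot compatible with replacement is positive and of exact order $e^{-\lambda_LT}$ as $T\to+\infty$, for an explicit $\lambda_L$.
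Releases of larvae achieve this order with a total quantity of insects bounded in $T$.
For releases of adults alone, we compute the infimum of the peak exactly.
If the loss rate is concave, as in the original model, their least overshoot is of order $e^{-\lambda_AT}$ with $0<\lambda_A<\lambda_L$, and any release that keeps the adult count a fixed margin above its natural level eliminates the wild population.
\end{abstract}

\section{Introduction}
\label{se1}

The bacterium {\em Wolbachia} makes {\em Aedes} mosquitoes poor vectors of dengue, and it can be established in the field by releasing infected insects \cite{Hoffmann}.
As only mothers transmit it, females have to be released, and females bite.
The inhabitants of a treated area may thus ask how many more mosquitoes they will have to put up with.

Feedback laws achieving replacement were obtained in \cite{BACS} for a model with larval and adult stages.
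For the same model, Bliman \cite{B19} proposed two laws based on interval observers, one releasing adults and the other larvae.
He observed a peaking effect with the first one, and left its reduction open.
Work on optimal releases has dealt with criteria such as the quantity released, the duration, or the final distance to the target \cite{Campo,APSV,NNV}.
The closest studies of the transient nuisance are \cite{HSG,BDEMV}, which lessen it by releasing mostly males.
To our knowledge, the part of this nuisance that is unavoidable without sex sorting has not been determined.

Since the infection spreads only beyond a threshold frequency, one might expect the adult population to have to grow by a definite amount.
We show that it does not.
For the model of \cite{B19} started at the wild equilibrium, and more generally for any smooth increasing larval loss rate, the least relative overshoot of a successful campaign of large duration $T$ lies between two positive multiples of $e^{-\lambda_LT}$ (Theorems \ref{th1} and \ref{th4}).
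The rate $\lambda_L$ solves an explicit quadratic equation, in which the offspring number of the infected strain does not appear.
When only adults are released, we find exactly which peaks are feasible, and we obtain a second sharp rate $\lambda_A<\lambda_L$ for concave loss rates (Theorem \ref{th3}).
The underlying principle is to {\em top up} the total number of adults to a prescribed level.
Under the conditions of Theorem \ref{th5}, it can be run from imprecise counts which do not distinguish infected from wild insects.

Several ideas come from elsewhere.
The use of comparison systems follows \cite{BACS,B19}.
The trade-off between wrong-way response and settling time is classical for nonminimum phase systems, and so is its analysis through the zero dynamics \cite{Middleton,LMB}.
Our two rates are unstable eigenvalues of zero dynamics, and Theorem \ref{th2} is a nonlinear counterpart of the integral constraint attached to an unstable zero.
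Riding an output constraint is known to be optimal for some classes of monotone systems \cite{TDJ}.
Total male counts have been used for feedback in the Sterile Insect Technique \cite{AAC,B24}.

Section \ref{se2} sets up the model and the question.
Lower bounds are proved in Section \ref{se3}, and the releases that match them are built in Section \ref{se4}.
Section \ref{se5} evaluates the results for the parameters of \cite{B19}, and Section \ref{se6} concludes.

{\bf Notations.}
We write $|z|_+:=\max\{z,0\}$.
Inequalities between vectors are componentwise, and differential inequalities hold almost everywhere.
The letters $c,C$ stand for positive constants that may change from line to line.
They depend on the model, but not on time, on the release or on the small parameter $\eps$.
The notation $f\asymp g$ means $cg\leq f\leq Cg$.

\section{Modeling}
\label{se2}

\subsection{Equations and hypotheses}

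The state $x:=(L_U,A_U,L_W,A_W)\in\Rset_+^4$ consists of the uninfected and infected larvae and adults.
The totals are $L:=L_U+L_W$ and $A:=A_U+A_W$, and
\begin{subequations}
\label{eq1}
\begin{align}
\label{eq1a}
\dot L_U &= b_U A_U^2/A - m(L)L_U,\\
\label{eq1b}
\dot A_U &= L_U-\gamma_UA_U,\\
\label{eq1c}
\dot L_W &= b_WA_W-m(L)L_W+u_L,\\
\label{eq1d}
\dot A_W &= L_W-\gamma_WA_W+u_A,
\end{align}
\end{subequations}
where $A_U^2/A:=0$ if $A=0$.
The release rates $u_L,u_A$ are nonnegative and locally integrable.
The fecundities are $b_j:=\gamma_j\cR_j$, $j=U,W$, and as in \cite{B19} the mortalities and basic offspring numbers satisfy
\[
0<\gamma_U<\gamma_W,\qquad \cR_U>\cR_W>1 .
\]
Throughout, the larval loss rate $m$ satisfies
\[
m\in C^2(\Rset_+),\quad m(0)=1,\quad m'>0,\quad \sup m>\cR_U .
\]
The model of \cite{B19} is the case $m(L)=1+L$.
The vector field is locally Lipschitz, leaves $\Rset^4_+$ invariant and is bounded from above by a linear one, so solutions are global.

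Let $L_j^*:=m^{-1}(\cR_j)$ and $A_j^*:=L_j^*/\gamma_j$.
The wild and the fully infected equilibria are $x_U^*:=(L_U^*,A_U^*,0,0)$ and $x_W^*:=(0,0,L_W^*,A_W^*)$.
We abbreviate
\begin{gather*}
L^*:=L_U^*,\qquad A^*:=A_U^*,\\
\delta:=\gamma_W-\gamma_U,\qquad \mu:=m'(L^*),\qquad \kappa:=\mu L^* .
\end{gather*}
Thus $A^*$ is the natural number of adults.
Adding \eqref{eq1b} and \eqref{eq1d} gives
\begin{equation}
\label{eq2}
\dot A = L-\gamma_WA+\delta A_U+u_A .
\end{equation}

\subsection{Campaigns and their overshoot}

\begin{definition}
A {\em campaign of duration $T$} is a solution of \eqref{eq1} with $(L_U,A_U)(0)=(L^*,A^*)$ and with $u_L=u_A=0$ after time $T$.
The values $L_W(0),A_W(0)\geq0$ represent an optional initial batch.
The campaign is {\em successful} if $x(t)\to x_W^*$.
Its {\em peak} is $\sup_{t\geq0}A(t)$, its {\em overshoot} is $\sup_{t\geq 0}A(t)/A^*-1$, and its {\em stock} is
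\[
L_W(0)+A_W(0)+\int_0^T(u_L+u_A)\,dt .
\]
It is a {\em larval} campaign if $A_W(0)=0$ and $u_A\equiv0$, and an {\em adult} campaign if $L_W(0)=0$ and $u_L\equiv0$.
\end{definition}

The peak takes into account what happens after the releases have ended.
We denote by $\eps^*(T)$ the infimum of the overshoot over all successful campaigns of duration $T$.
The infima over the larval and the adult ones are $\eps_L^*(T)$ and $\eps_A^*(T)$.

\subsection{Basic properties}

Following \cite{BACS}, we write $x\succeq x'$ if the uninfected components of $x$ are at most those of $x'$, and the infected ones at least those of $x'$.
The same symbol is used for triples $(L_U,A_U,L_W)$.

We shall often use the following standard fact \cite{Coppel,Smith}.
If $M(t)$ is a locally bounded matrix with nonnegative off-diagonal entries, then $\dot z\geq M(t)z$ and $z(0)\geq0$ imply $z(t)\geq0$ for $t\geq0$.
Applied to differences, it gives Kamke's theorem, by which sub- and supersolutions of a cooperative system remain ordered.
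Applied to derivatives, it shows that a trajectory of an autonomous cooperative system is monotone if its initial velocity is $\geq0$ or $\leq0$.
After a change of signs, the same statements apply to the order $\succeq$.

For $m(L)=1+L$, the next lemma is essentially contained in \cite{BACS,B19}.

\begin{lemma}
\label{le1}
(i) Every solution of \eqref{eq1} satisfies $\limsup L_U\leq L^*$ and $\limsup A_U\leq A^*$.
Along a campaign, $0<L_U\leq L^*$ and $0<A_U\leq A^*$.

(ii) For zero input, $x_U^*$ and $x_W^*$ are locally asymptotically stable, and $x_W^*$ attracts every nonzero point with $L_U=A_U=0$.
\end{lemma}

{\em Proof.}
For $j=U,W$, consider the cooperative field $(z_1,z_2)\mapsto(b_jz_2-m(z_1)z_1,\,z_1-\gamma_jz_2)$.
At $(s,s/\gamma_j)$, $s>0$, it equals $((\cR_j-m(s))s,0)$.
The trajectories from these points are therefore monotone, and they tend to $(L_j^*,A_j^*)$.
Any nonzero trajectory becomes positive, and is then caught between two of them.
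For $j=W$ this is the last claim.
For $j=U$ it gives the upper bounds in (i), as $(L_U,A_U)$ is a subsolution.
Positivity follows from $\dot L_U\geq-m(L)L_U$ and $\dot A_U\geq-\gamma_UA_U$.

The Jacobian matrices at $x_U^*$ and $x_W^*$ are block triangular, with $2\times2$ diagonal blocks of negative trace.
The determinants of the blocks are $\gamma_U\kappa$ and $\gamma_W(\cR_U-\cR_W)$ at $x_U^*$, and $\gamma_U\cR_W$ and $\gamma_Wm'(L_W^*)L_W^*$ at $x_W^*$.
All four are positive.
\hfill$\blacksquare$

\section{Lower estimates of the overshoot}
\label{se3}

Let $\lambda_L$ be the unique positive root of
\begin{equation}
\label{eq3}
(\lambda+\cR_U)(\lambda+\gamma_U)=2b_U+\delta\kappa .
\end{equation}
The two results of this section allow any combination of larvae and adults, with no bound on the release rates.

\begin{theorem}(Unavoidable overshoot).
\label{th1}
There exists $c>0$ such that $\eps^*(T)\geq c\,e^{-\lambda_LT}$ for all $T\geq0$.
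\end{theorem}

\begin{theorem}(Discounted excess of adults).
\label{th2}
If $m$ is concave, then every campaign satisfies
\begin{equation}
\label{eq4}
\int_0^te^{-\lambda_Ls}\,(A(s)-A^*)\,ds\geq0,\qquad t\geq0 .
\end{equation}
\end{theorem}

\vspace{.1cm}
In the concave case, any drop of the adult population below $A^*$ must thus be paid for in advance, at the discount rate $\lambda_L$.
This rate cannot be lowered, see Remark \ref{re2}.

Both proofs rest on one differential inequality, which we derive first.
In this section $\lambda:=\lambda_L$.
Along a campaign, put
\begin{gather*}
\ell:=\ln\frac{L_U}{L^*}\leq0,\quad a:=\ln\frac{A_U}{A^*}\leq0,\quad h:=A-A^*,\\
\omega:=m(L)-\cR_U-\mu(L-L^*) .
\end{gather*}
Use \eqref{eq1a}, \eqref{eq1b} and \eqref{eq2}, together with $e^z\geq1+z$ and its consequence $A^*/A\geq e^{-h/A^*}$.
This gives
\begin{subequations}
\label{eq5}
\begin{align}
\nonumber
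\dot\ell &= \cR_Ue^{2a-\ell}A^*/A-m(L)\\
&\geq \cR_U(2a-\ell-h/A^*)-\mu(L-L^*)-\omega,\\
\dot a &= \gamma_U(e^{\ell-a}-1)\geq\gamma_U(\ell-a),\\
\label{eq5c}
\dot h &\geq (L-L^*)-\gamma_Wh+\delta A^*a .
\end{align}
\end{subequations}
The term $L-L^*$, on which the larval input acts directly, is eliminated by the combination
\[
\xi:=\ell+\theta a+\mu h,\qquad \theta:=(\lambda+\cR_U)/\gamma_U .
\]
Indeed, \eqref{eq5} yields
\begin{multline*}
\dot\xi\geq(\theta\gamma_U-\cR_U)\ell+(2\cR_U+\delta\kappa/\gamma_U-\theta\gamma_U)a\\
-(\cR_U/A^*+\mu\gamma_W)h-\omega .
\end{multline*}
The coefficient of $\ell$ is $\lambda$, and that of $a$ is $\lambda\theta$ by \eqref{eq3}.
Hence $\dot\xi\geq\lambda\xi-\beta h-\omega$, with $\beta:=\cR_U/A^*+\mu(\lambda+\gamma_W)$.
As $\xi(0)=\mu A_W(0)\geq0$, we obtain
\begin{equation}
\label{eq6}
e^{-\lambda t}\xi(t)\geq-\int_0^te^{-\lambda s}(\beta h+\omega)\,ds .
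\end{equation}

{\em Proof of Theorem {\rm\ref{th1}}.}
Consider a campaign with overshoot at most $\eps\in(0,1]$, so that $h\leq\eps A^*$ at all times.
Let $S:=\eps+|\ell|+|a|$.
Then
\begin{equation}
\label{eq7}
L^*-L_U\leq L^*S,\quad A^*-A_U\leq A^*S,\quad A_W\leq A^*S .
\end{equation}
Since $-\xi\geq|\ell|+\theta|a|-\mu\eps A^*$, inequality \eqref{eq6} provides a constant $C_0\geq1$ such that
\begin{equation}
\label{eq8}
S(t)\leq C_0e^{\lambda t}\Big(\eps+\int_0^te^{-\lambda s}|\omega|\,ds\Big) .
\end{equation}

\noindent$\bullet$ 1.\
We first show that the bound on future adults limits the present larvae.
Fix $t$ with $S(t)\leq1$, and set $\tau:=\sqrt{S(t)}$ and $D:=\min\{L(t)-L^*,1\}$.
Whenever $L\leq L^*+1$, one has $\dot L\geq-m(L)L\geq-C$.
Therefore $L-L^*\geq D-C\tau$ on $[t,t+\tau]$.
On that interval $a\geq-C\tau$ too, because $\dot a\geq-\gamma_U$.
So \eqref{eq5c} gives $\dot h\geq D-C\tau$ there.

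On the other hand $h(t)\geq A_U(t)-A^*\geq-A^*|a(t)|$, whence $h(t+\tau)-h(t)\leq A^*\tau^2$.
It follows that $D\leq C\tau$.
For small $\tau$ this forces $D=L(t)-L^*$.
In view of \eqref{eq7} and of Taylor's formula for $m$, there is $r_0>0$ such that $S(t)\leq r_0$ implies, at time $t$,
\begin{equation}
\label{eq9}
L_W\leq C\sqrt S,\qquad |\omega|\leq C\sqrt S\,(L_W+S) .
\end{equation}

\noindent$\bullet$ 2.\
Let $\rho(t):=2C_0\eps e^{\lambda t}$.
We claim that, for any sufficiently small constant $r\leq r_0$, one has $S(t)<\rho(t)$ as long as $\rho(t)\leq r$.
Note that $S(0)=\eps<\rho(0)$.
Suppose that $S=\rho$ for the first time at $t_1$, and that $\rho(t_1)\leq r$.
By \eqref{eq9},
\[
\int_0^{t_1}e^{-\lambda s}|\omega|\,ds\leq C\eps\int_0^{t_1}\rho^{-1/2}(L_W+\rho)\,ds .
\]
Now $L_W\leq\dot A_W+\gamma_WA_W$, and $A_W\leq A^*\rho$ on $[0,t_1]$.
Integrating by parts,
\[
\int_0^{t_1}\frac{L_W}{\sqrt\rho}\,ds\leq\frac{A_W(t_1)}{\sqrt{\rho(t_1)}}+\Big(\gamma_W+\frac\lambda2\Big)\int_0^{t_1}\frac{A_W}{\sqrt\rho}\,ds ,
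\]
which is at most $C\sqrt r$.
So is $\int_0^{t_1}\sqrt\rho\,ds$.
The integral in \eqref{eq8} at $t=t_1$ is thus at most $C\eps\sqrt r$, and this is less than $\eps$ for small $r$.
Then \eqref{eq8} gives $S(t_1)<\rho(t_1)$, a contradiction.

\noindent$\bullet$ 3.\
If $\rho(T)\leq r$, then $S(T)\leq r$, and $|x(T)-x_U^*|\leq C\sqrt r$ by \eqref{eq7} and \eqref{eq9}.
Fix $r$ so small that all such points are attracted by $x_U^*$ under zero input (Lemma \ref{le1}).
Success then requires $2C_0\eps e^{\lambda T}>r$.
The theorem follows, with $c:=\min\{1,r/(2C_0)\}$.
\hfill$\blacksquare$

\vspace{.1cm}
{\em Proof of Theorem {\rm\ref{th2}}.}
Denote by $I(t)$ the integral in \eqref{eq4}.
Concavity gives $\omega\leq0$, and $\xi\leq\mu h$ always holds.
So \eqref{eq6} implies $\mu\dot I\geq-\beta I$.
As $I(0)=0$, the function $I$ is nonnegative.
\hfill$\blacksquare$

\section{The top-up principle}
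\label{se4}

Suppose that releases hold the total $A$ at a level $N$.
Every wild adult that is lost is then replaced by an infected one, and the wild birth term becomes $b_UA_U^2/N$.
This term is quadratic in $A_U$, so a small deficit of wild adults tends to amplify itself.
The releases only need to start this process and to follow it.
It remains to check that they are nonnegative, that they can be stopped without a rebound of $A$, and to measure how long they last.

\subsection{Three auxiliary results}

For $N\geq A^*$, set
\[
\Lambda:=\gamma_WN-\delta A_U,\qquad P:=L-\Lambda,\qquad H:=A-N .
\]

\begin{lemma}
\label{le2}
Let $x$ solve \eqref{eq1} in $\Rset_+^4$, for inputs of any sign, with $A_U\leq A^*$ and $\dot A_U\leq0$.
Then, for some continuous function $p$,
\begin{subequations}
\label{eq10}
\begin{align}
\label{eq10a}
\dot H&=P-\gamma_WH+u_A,\\
\label{eq10b}
\dot P&\leq\gamma_W\cR_UH-p(t)P+u_L .
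\end{align}
\end{subequations}
\end{lemma}

\vspace{.1cm}
{\em Proof.}
Identity \eqref{eq10a} is \eqref{eq2}.
Since $\Lambda\geq\gamma_WA^*-\delta A^*=L^*$, the sum of the two birth terms is at most
\begin{align*}
\cR_U(\gamma_UA_U+\gamma_WA_W)&=\cR_U(\Lambda+\gamma_WH)\\
&\leq m(\Lambda)\Lambda+\gamma_W\cR_UH .
\end{align*}
Also $\dot P=\dot L+\delta\dot A_U\leq\dot L$.
Writing $m(L)L-m(\Lambda)\Lambda=p(t)P$ gives \eqref{eq10b}.
\hfill$\blacksquare$

\begin{lemma}(Stopping the releases).
\label{le3}
For every $N_1\geq A^*$ there exists $\alpha\in(0,A^*)$ such that, for zero input, $x_W^*$ attracts all the points with
\begin{equation}
\label{eq11}
A^*\leq A\leq N_1,\ L\leq\gamma_WN_1,\ L_U\leq\gamma_U\alpha,\ A_U\leq\alpha .
\end{equation}
If such a point also satisfies $L_U\leq\gamma_UA_U$, and $P\leq0$, $H\leq0$ for some $N\in[A^*,N_1]$, then $A\leq N$ along its whole trajectory.
\end{lemma}

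{\em Proof.}
Let $\Gamma$ be the compact set defined by \eqref{eq11} with $\alpha=0$.
The trajectories from $\Gamma$ tend to $x_W^*$, with $A_U=0<A$ at all times.
By asymptotic stability and continuous dependence, all trajectories from some neighbourhood of $\Gamma$ in $\Rset_+^4$ tend to $x_W^*$ and satisfy $\cR_UA_U<A$ at all times.
For small $\alpha$ this neighbourhood contains the set \eqref{eq11}.

Along such a trajectory $\dot L_U\leq\gamma_UA_U-L_U$, as $m\geq1$.
Hence $\ddot A_U\leq-(1+\gamma_U)\dot A_U$, and the inequality $\dot A_U\leq0$ persists if it holds initially.
Lemma \ref{le2} then applies.
For zero input, \eqref{eq10} is a linear cooperative inequality, so $(H,P)\leq0$ persists as well.
\hfill$\blacksquare$

\begin{lemma}(Escape time).
\label{le4}
Let $Q=\prod_i[0,q_i]$ with $q_i>0$, and let $F$ be a $C^2$ vector field on $Q$ with $F(0)=0$.
Assume that $DF(0)$ has a left eigenvector $v$ with positive entries, for an eigenvalue $\lambda>0$.
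Let $K$ be a compact neighbourhood of $0$ in $Q$, on which $F$ vanishes only at $0$.
For small $\eps>0$, let $w=w_\eps:\Rset_+\to Q$ be $C^1$ and nondecreasing, with
\[
\dot w=F(w)+\eps g_\eps(t),\qquad w(0)=0 .
\]
Assume that $|g_\eps|\leq C$, and that $v\cdot g_\eps\geq c$ whenever $|w|\leq c$.
Then the exit time $T_\eps$ of $w$ from $K$ satisfies, as $\eps\to0$,
\[
T_\eps=\frac1\lambda\ln\frac1\eps+O(1),\qquad\int_0^{T_\eps}(\eps+|w|)\,dt=O(1) .
\]
\end{lemma}

\vspace{.1cm}
{\em Proof.}
Put $\varphi:=v\cdot w\asymp|w|$.
For some $C_1$ one has $|v\cdot F(w)-\lambda\varphi|\leq\lambda C_1\varphi^2$.
Take $r\leq1/(2C_1)$ so small that $\varphi\leq r$ implies $w\in K$ and $v\cdot g_\eps\geq c$.
While $\varphi\leq r$,
\[
(\lambda\varphi+c\eps)(1-C_1\varphi)\leq\dot\varphi\leq(\lambda\varphi+C\eps)(1+C_1\varphi),
\]
and consequently
\[
\frac1{\lambda\varphi+C\eps}-\frac{C_1}\lambda\leq\frac{dt}{d\varphi}\leq\frac1{\lambda\varphi+c\eps}+\frac{2C_1}\lambda .
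\]
Thus $\varphi$ reaches $r$ at time $\lambda^{-1}\ln(1/\eps)+O(1)$, and the integral of $\varphi$ up to that time is $O(1)$.

On $K\cap\{\varphi\geq r\}$, the norm of $F$ is bounded away from zero.
Since $\dot w\geq0$, we have $\dot\varphi\geq c|\dot w|\geq c(|F(w)|-C\eps)$, and this is bounded away from zero there for small $\eps$.
As $\varphi$ is bounded on $Q$, the remaining time spent in $K$ is $O(1)$.
Last, $\eps T_\eps\to0$.
\hfill$\blacksquare$

\subsection{Topping up with adults}
\label{se42}

With adults the principle can be applied literally: one raises $A$ to $N$, and then replaces the deaths that emergence does not make up for.
This is the law
\begin{equation}
\tag{\bf A}\label{eqA}
A_W(0)=N-A^*,\quad u_A=\gamma_UA_U+\gamma_WA_W-L,
\end{equation}
with $L_W(0)=0$ and $u_L\equiv0$.
The critical level will be $N_A:=\max_{[0,L^*]}\cN$, where
\[
\cN(s):=\frac{\cR_U\,s\,m(s)}{\gamma_Um(s)^2+b_W(\cR_U-m(s))} .
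\]
Observe that $N_A\geq\cN(L^*)=A^*$.

\begin{theorem}(Least peak for releases of adults).
\label{th3}

(i) For $N\geq A^*$, law \eqref{eqA} produces a nonnegative input and a trajectory $x^N$ with $A\equiv N$.
Every adult campaign with peak at most $N$ satisfies $x(t)\preceq x^N(t)$ for all $t\geq0$.

(ii) A successful adult campaign with peak at most $N$ exists if and only if $N>N_A$.
Law \eqref{eqA}, stopped at a suitable time, is then such a campaign.

(iii) Let $m$ be concave.
Then $N_A=A^*$, and the equation
\begin{equation}
\label{eq12}
(\lambda+\cR_U+\kappa)(\lambda+\gamma_U)=2b_U+\frac{\kappa b_W}{\lambda+\cR_U}
\end{equation}
has a unique positive root $\lambda_A$, which is less than $\lambda_L$.
For $N=(1+\eps)A^*$ and $\eps\to0$, the campaign in (ii) can be taken with duration $\lambda_A^{-1}\ln(1/\eps)+O(1)$ and stock $O(1)$.
Moreover $\eps_A^*(T)\asymp e^{-\lambda_AT}$ for large $T$.
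\end{theorem}

\vspace{.1cm}
{\em Proof of Theorem {\rm\ref{th3}}.}

\noindent$\bullet$ 1.\
When $A\equiv N$ and $u_L\equiv0$, the triple $z:=(L_U,A_U,L_W)$ obeys
\begin{equation}
\label{eq13}
\dot z=G_N(z):=\begin{pmatrix}
b_UA_U^2/N-m(L)L_U\\
L_U-\gamma_UA_U\\
b_W(N-A_U)-m(L)L_W
\end{pmatrix}.
\end{equation}
On $\Rset_+^3$ this system is cooperative for $\succeq$.
For $N\geq A^*$ it leaves invariant the box
\[
B_N:=[0,\gamma_UN]\times[0,N]\times[0,b_WN],
\]
because $m\geq1$ and $m(\gamma_UN)\geq\cR_U$.
Its equilibria in $B_N$ with $A_U>0$ are characterized by
\begin{equation}
\label{eq14}
\begin{gathered}
A_U=Nm(L)/\cR_U,\qquad L_U=\gamma_UA_U,\\
L_W=b_W(N-A_U)/m(L).
\end{gathered}
\end{equation}
The first identity forces $L\leq L^*$, and the sum of the other two then reads $N=\cN(L)$.
So there is no such equilibrium if $N>N_A$.

For $N=N_A$, inserting in \eqref{eq14} a point $L\in(0,L^*]$ where $\cN$ is maximal defines such an equilibrium $\bar z$.
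It satisfies $\bar z\succeq z^0:=(L^*,A^*,0)$.

\noindent$\bullet$ 2.\
Let $z^N$ be the solution of \eqref{eq13} from $z^0$.
As $G_N(z^0)\succeq0$, its components $L_U,A_U$ are nonincreasing and $L_W$ is nondecreasing.
Complete it by $A_W:=N-A_U\geq0$, and define $u_A$ by \eqref{eq1d}.
This gives a solution $x^N$ of \eqref{eq1} with $H\equiv0$ and $u_L\equiv0$.
By \eqref{eq10a} we have $u_A=-P$, which is \eqref{eqA}.
Since $P(0)=-\gamma_W(N-A^*)\leq0$, inequality \eqref{eq10b} shows that $P\leq0$, that is $u_A\geq0$.

Along an adult campaign with $A\leq N$, one has $A_U^2/A\geq A_U^2/N$ and $A_W\leq N-A_U$.
Hence $\dot z\preceq G_N(z)$, and $z\preceq z^N$ by Kamke's theorem.
Then $A_W\leq N-A_U\leq N-A_U^N=A_W^N$, and (i) is proved.

\noindent$\bullet$ 3.\
An adult campaign with peak at most $N_A$ satisfies $z\preceq z^{N_A}\preceq\bar z$.
Its component $A_U$ stays away from zero, so it fails.

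If $N>N_A$, the monotone trajectory $z^N$ converges to an equilibrium in $B_N$, and $A_U\to0$ by step 1.
Take $\alpha$ from Lemma \ref{le3} for some $N_1\geq N$, and stop the releases when $A_U=\alpha$.
At that time $\dot A_U\leq0$, $P\leq0$ and $H=0$.
By Lemma \ref{le3} the campaign succeeds with peak $N$.
This proves (ii).

\noindent$\bullet$ 4.\
Let $m$ be concave.
Then $m(s)-sm'(s)\geq m(0)=1$.
So $\kappa<\cR_U$, and $s/m(s)$ is strictly increasing.
For $s<L^*$ it follows that
\begin{equation}
\label{eq15}
\cN(s)\leq\frac{\cR_U\,s}{\gamma_Um(s)}<A^* ,
\end{equation}
whence $N_A=A^*$.

On $\Rset_+$ the left side of \eqref{eq12} increases to infinity, from a value below $2b_U$, while the right side decreases.
This gives existence and uniqueness of $\lambda_A$.
Since $b_W/\cR_U<\gamma_W$, equation \eqref{eq12} implies $(\lambda_A+\cR_U)(\lambda_A+\gamma_U)<2b_U+\delta\kappa$.
Thus $\lambda_A<\lambda_L$.

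\noindent$\bullet$ 5.\
Take $N=(1+\eps)A^*$ with $\eps\leq1$, and $N_1=2A^*$.
Along $z^N$, the vector $w:=(L^*-L_U,A^*-A_U,L_W)$ is nondecreasing and lies in $Q:=[0,L^*]\times[0,A^*]\times[0,b_WN_1]$.
Let $F$ be the field $G_{A^*}$ written in these coordinates.
Then $\dot w=F(w)+\eps g_\eps$, with $g_\eps=(b_UA_U^2/N,\,0,\,b_WA^*)$ and
\[
DF(0)=\begin{pmatrix}
-\cR_U-\kappa&2b_U&\kappa\\
1&-\gamma_U&0\\
0&b_W&-\cR_U
\end{pmatrix}.
\]
By \eqref{eq12}, $v:=(1,\ \lambda_A+\cR_U+\kappa,\ \kappa/(\lambda_A+\cR_U))$ is a left eigenvector for $\lambda_A$.
By \eqref{eq14} and \eqref{eq15}, the only zero of $F$ in $K:=\{w\in Q:A_U\geq\alpha\}$ is $0$.
Lemma \ref{le4} gives the announced duration.
It also bounds the stock, because $u_A=\Lambda-L\leq C(\eps+|w|)$.
Choosing $\eps=Ce^{-\lambda_AT}$ with $C$ large shows that $\eps_A^*(T)\leq Ce^{-\lambda_AT}$ for large $T$.

Conversely, an adult campaign of duration $T$ with overshoot at most $\eps$ satisfies $x_U^*\preceq x(T)\preceq x^N(T)$.
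Hence $|x(T)-x_U^*|\leq C(\eps+|w(T)|)$.
By Lemma \ref{le1}, there is a small $r>0$ such that the campaign fails if $\eps\leq r$ and $|w(T)|\leq r$.
Apply Lemma \ref{le4} with $K:=\{w\in Q:|w|\leq r\}$.
For small $\eps$, success then requires $T\geq\lambda_A^{-1}\ln(1/\eps)-C$, so that $\eps_A^*(T)\geq ce^{-\lambda_AT}$.
\hfill$\blacksquare$

\begin{remark}
\label{re1}
Some restriction on $m$ is needed in (iii).
Differentiation gives
\[
\frac{L^*\cN'(L^*)}{A^*}=1-\frac\kappa{\cR_U}\Big(1-\frac{b_W}{b_U}\Big).
\]
When competition is so steep that $\kappa(1-b_W/b_U)>\cR_U$, one therefore has $N_A>A^*$.
Every successful adult campaign, however long, then overshoots by more than $N_A/A^*-1$.
\hfill$\square$
\end{remark}

\subsection{Topping up with larvae}
\label{se43}

Released larvae compete with the wild ones before they are counted as adults.
This makes them more effective under a bound on $A$, and it removes the obstruction of Remark \ref{re1}.
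They cannot make $A$ jump, so we impose $P\equiv0$ instead, which by \eqref{eq10a} lets $A$ rise exponentially towards $N$.
The corresponding law is $A_W(0)=0$, $u_A\equiv0$ and
\begin{equation}
\tag{\bf L}\label{eqL}
\begin{gathered}
L_W(0)=\gamma_W(N-A^*),\\
u_L=m(L)L-b_U\frac{A_U^2}A-b_WA_W-\delta(L_U-\gamma_UA_U).
\end{gathered}
\end{equation}
No concavity is assumed in the next result.

\begin{theorem}(Least overshoot, reached with larvae).
\label{th4}
Let $N=(1+\eps)A^*$ with $0<\eps\leq1$.
Law \eqref{eqL} produces a nonnegative input.
Stopped at a suitable time $T_\eps$, it is a successful campaign with overshoot at most $\eps$.
As $\eps\to0$, one has $T_\eps=\lambda_L^{-1}\ln(1/\eps)+O(1)$, and the stock is $O(1)$.
Consequently, for large $T$,
\begin{equation}
\label{eq16}
\eps^*(T)\asymp\eps_L^*(T)\asymp e^{-\lambda_LT} .
\end{equation}
\end{theorem}

\vspace{.1cm}
{\em Proof of Theorem {\rm\ref{th4}}.}

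\noindent$\bullet$ 1.\
Define $A(t):=N-\eps A^*e^{-\gamma_Wt}$.
Let $(L_U,A_U)$ be the solution from $(L^*,A^*)$ of \eqref{eq1b} and
\begin{equation}
\label{eq17}
\dot L_U=b_UA_U^2/A(t)-m(\Lambda)L_U ,
\end{equation}
where $\Lambda=\gamma_WN-\delta A_U$.
On $Q:=[0,L^*]\times[0,A^*]$ one has $\Lambda\geq\Lambda(0)>L^*$.
So $Q$ is invariant, and the system is cooperative on it.

The derivative $(\dot L_U,\dot A_U)$ is initially $\leq0$.
It solves a linear cooperative system with forcing term $(-b_UA_U^2\dot A/A^2,0)\leq0$.
Hence $L_U$ and $A_U$ are nonincreasing.
They tend to zero by comparison with a stable linear system, since $\dot L_U\leq b_UA_U-m(\Lambda(0))L_U$ and $m(\Lambda(0))>\cR_U$.

\noindent$\bullet$ 2.\
Put $L_W:=\Lambda-L_U\geq0$ and $A_W:=A-A_U\geq0$.
Then
\[
\dot A_W=\gamma_W(N-A)-L_U+\gamma_UA_U=L_W-\gamma_WA_W ,
\]
so \eqref{eq1d} holds with $u_A=0$.
Define $u_L$ by \eqref{eq1c}.
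As $\dot L=-\delta\dot A_U$, this is the input in \eqref{eqL}.
We have $P\equiv0$ and $H<0$, so \eqref{eq10b} yields $u_L\geq-\gamma_W\cR_UH>0$.

Take $\alpha$ from Lemma \ref{le3} with $N_1=2A^*$, and stop the releases at $T_\eps:=\inf\{t:A_U(t)<\alpha\}$.
All hypotheses of that lemma hold at $T_\eps$.
The campaign thus succeeds, and $A\leq N$ for all times.

\noindent$\bullet$ 3.\
The vector $w:=(L^*-L_U,A^*-A_U)\in Q$ obtained from step 1 is nondecreasing.
It satisfies $\dot w=F(w)+\eps g_\eps$, where
\[
F(w):=\begin{pmatrix}
m(L^*+\delta w_2)L_U-b_UA_U^2/A^*\\
w_1-\gamma_Uw_2
\end{pmatrix}.
\]
The second component of $\eps g_\eps$ is zero, and the first is
\[
\big(m(\Lambda)-m(\Lambda-\eps\gamma_WA^*)\big)L_U+b_UA_U^2\Big(\frac1{A^*}-\frac1A\Big).
\]
It lies in $[0,C\eps]$, and is at least $c\eps$ when $L_U\geq L^*/2$.
Furthermore,
\[
DF(0)=\begin{pmatrix}-\cR_U&2b_U+\delta\kappa\\1&-\gamma_U\end{pmatrix}
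\]
has the left eigenvector $(1,\lambda_L+\cR_U)$ for the eigenvalue $\lambda_L$.
At a zero of $F$ with $A_U>0$ one has $m(L^*+\delta w_2)=\cR_U(1-w_2/A^*)$, which forces $w=0$.

Lemma \ref{le4} with $K:=\{w\in Q:A_U\geq\alpha\}$ now gives the estimate of $T_\eps$.
The input in \eqref{eqL} is a locally Lipschitz function of $x$ that vanishes at $x_U^*$, and $|x-x_U^*|\leq C(\eps+|w|)$ up to time $T_\eps$.
The stock is therefore bounded too.

Choosing $\eps=Ce^{-\lambda_LT}$ with $C$ large gives $\eps_L^*(T)\leq Ce^{-\lambda_LT}$ for large $T$.
As $\eps^*\leq\eps_L^*$, Theorem \ref{th1} completes the proof of \eqref{eq16}.
\hfill$\blacksquare$

\begin{remark}
\label{re2}
Inequality \eqref{eq4} fails if $\lambda_L$ is replaced by any $\nu\in(0,\lambda_L)$.
Indeed, the states $x(T_\eps)$ above lie in the compact set \eqref{eq11}, which $x_W^*$ attracts uniformly, and $A_W^*<A^*$.
Hence $A\leq A^*-c$ after time $T_\eps+C$, and
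\[
\int_0^{+\infty}e^{-\nu t}(A-A^*)\,dt\leq\frac{\eps A^*-c\,\eps^{\nu/\lambda_L}}\nu ,
\]
which is negative for small $\eps$.
\hfill$\square$
\end{remark}

\subsection{Topping up from imprecise counts}
\label{se44}

Laws \eqref{eqA} and \eqref{eqL} use the state and the parameters, but the principle itself needs much less.
Suppose that the only available signal is a lower estimate $y$ of the total number of adults, with $A-d\leq y\leq A$ for some $d\geq0$.
Consider the proportional law
\begin{equation}
\label{eq18}
u_L=0,\qquad u_A=k\,|N-y|_+ ,\qquad k>0 .
\end{equation}

\begin{theorem}(Elimination from total counts).
\label{th5}

(i) For any initial state and any nonnegative inputs, $\liminf A>N_A$ implies $(L_U,A_U)\to0$.

(ii) If $kN>(k+\gamma_W)N_A$, then every solution under law \eqref{eq18} satisfies the hypothesis of (i).

(iii) If in addition $b_W\leq b_U$ and $x(0)=x_U^*$, then law \eqref{eq18}, stopped at any sufficiently late time, is a successful campaign with peak at most $N+d$.
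\end{theorem}

\vspace{.1cm}
The condition $b_W\leq b_U$ says that the infection does not raise fecundity.
For concave $m$ we have $N_A=A^*$, so tuning \eqref{eq18} requires only the adult count before the releases and an upper bound on $\gamma_W$.

\vspace{.1cm}
{\em Proof of Theorem {\rm\ref{th5}}.}

\noindent$\bullet$ 1.\
Choose $N'$ with $N_A<N'<\liminf A$.
By Lemma \ref{le1}, from some time on one has $A\geq N'$ and $z\succeq z':=(\gamma_UN',N',0)$.
The first property gives $\dot z\succeq G_{N'}(z)$.
As $G_{N'}(z')\succeq0$, the trajectory of $G_{N'}$ from $z'$ converges monotonically to an equilibrium in $B_{N'}$.
That equilibrium has $L_U=A_U=0$, by step 1 of the proof of Theorem \ref{th3}.
Kamke's theorem yields (i).

\noindent$\bullet$ 2.\
Under \eqref{eq18}, identity \eqref{eq2} gives $\dot A\geq-\gamma_WA+k(N-A)$.
So $\liminf A\geq kN/(k+\gamma_W)$, which proves (ii).

\noindent$\bullet$ 3.\
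Let $b_W\leq b_U$ and $N_1:=N+d>A^*$.
Both before and after the stop,
\[
\dot L\leq b_UA-m(L)L,\qquad\dot A\leq L-\gamma_UA+k|N_1-A|_+ .
\]
The constant $(\gamma_UN_1,N_1)$ is a supersolution of this cooperative system.
Hence $L\leq\gamma_UN_1$ and $A\leq N_1$ at all times.
By (i) and (ii), the solution under \eqref{eq18} satisfies \eqref{eq11} at all sufficiently late times, and Lemma \ref{le3} gives success.
\hfill$\blacksquare$

\section{Numerical values}
\label{se5}

The figures below are evaluations of formulas, not simulations.
The parameters used in \cite{B19} are $m(L)=1+L$, $\gamma_U=0.79365$, $\gamma_W=0.99207$, $\cR_U=45$ and $\cR_W=34.2$.
Thus $\kappa=44$, $b_U\approx35.71$ and $b_W\approx33.93$.

\paragraph{The adult law of \cite{B19}}
Let that law act from time $0$, with the tuning used there: decay rate $\gamma_W$ and gain $k_U=48.4$.
The first step of the proof of \cite[Theorem 3]{B19} gives $A_W-k_UA_U\geq-k_UA^*e^{-\gamma_Wt}$.
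Since $A_U\geq A^*e^{-\gamma_Ut}$,
\[
A(t)/A^*\geq(1+k_U)e^{-\gamma_Ut}-k_Ue^{-\gamma_Wt} .
\]
At $t=1$ the right side exceeds $4.3$.
The overshoot is thus above $330\%$, however accurate the observer is.

\paragraph{Top-up laws}
Equations \eqref{eq3} and \eqref{eq12} give $\lambda_L\approx0.951$ and $\lambda_A\approx0.374$.
To leading order, each tenfold reduction of the overshoot lengthens the campaign by $1.9$ wild adult lifespans $1/\gamma_U$ with larvae, and by $4.9$ with adults.
Theorem \ref{th5} applies for instance with $N=1.02A^*$, $k=60$ and $d=0.03A^*$.
It then guarantees replacement with an overshoot of at most $5\%$.

\section{Concluding remarks}
\label{se6}

In the model of \cite{B19} started at the wild equilibrium, the adult population cannot be replaced without first growing.
The necessary growth is however exponentially small in the duration of the campaign, with sharp rates $\lambda_L$ for larvae and $\lambda_A$ for adults, and the stock stays bounded as it is reduced.
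Combining the two kinds of release does not improve on the rate $\lambda_L$.

We have not determined the best constants in front of the exponentials.
The stopping times depend on the parameters, so in practice some testing of the infection status is still needed to end a campaign.
The analysis also assumes complete cytoplasmic incompatibility, perfect maternal transmission and a constant environment.
A natural next case is seasonal forcing, where $A^*$ becomes a periodic reference.

\begin{thebibliography}{99}

\bibitem{BACS}
P.-A. Bliman, M.~S. Aronna, F.~C. Coelho, and M.~A.~H.~B. da~Silva, ``Ensuring successful introduction of Wolbachia in natural populations of Aedes aegypti by means of feedback control,'' \emph{J. Math. Biol.}, vol.~76, no.~5, pp. 1269--1300, 2018.

\bibitem{B19}
P.-A. Bliman, ``Feedback control principles for biological control of dengue vectors,'' arXiv:1903.00730, 2019.

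\bibitem{Hoffmann}
A.~A. Hoffmann \emph{et~al.}, ``Successful establishment of Wolbachia in Aedes populations to suppress dengue transmission,'' \emph{Nature}, vol. 476, pp. 454--457, 2011.

\bibitem{Campo}
D.~E. Campo-Duarte, O.~Vasilieva, D.~Cardona-Salgado, and M.~Svinin, ``Optimal control approach for establishing wMelPop Wolbachia infection among wild Aedes aegypti populations,'' \emph{J. Math. Biol.}, vol.~76, no.~7, pp. 1907--1950, 2018.

\bibitem{APSV}
L.~Almeida, Y.~Privat, M.~Strugarek, and N.~Vauchelet, ``Optimal releases for population replacement strategies, application to Wolbachia,'' arXiv:1909.02727, 2019.

\bibitem{NNV}
G.~Nadin, D.~Nahmani, and N.~Vauchelet, ``Optimal Dirac controls for time-periodic bistable ODEs, application to population replacement,'' arXiv:2601.08630, 2026.

\bibitem{HSG}
P.~A. Hancock, S.~P. Sinkins, and H.~C.~J. Godfray, ``Strategies for introducing Wolbachia to reduce transmission of mosquito-borne diseases,'' \emph{PLoS Negl. Trop. Dis.}, vol.~5, no.~4, e1024, 2011.

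\bibitem{BDEMV}
P.-A. Bliman, Y.~Dumont, O.~E. Escobar-Lasso, H.~J. Martinez-Romero, and O.~Vasilieva, ``Sex-structured model of Wolbachia invasion and design of sex-biased release strategies in Aedes spp mosquitoes populations,'' \emph{Appl. Math. Model.}, vol. 119, 2023.

\bibitem{Middleton}
R.~H. Middleton, ``Trade-offs in linear control system design,'' \emph{Automatica}, vol.~27, no.~2, pp. 281--292, 1991.

\bibitem{LMB}
K.~Lau, R.~H. Middleton, and J.~H. Braslavsky, ``Undershoot and settling time tradeoffs for nonminimum phase systems,'' \emph{IEEE Trans. Automat. Control}, vol.~48, no.~8, pp. 1389--1393, 2003.

\bibitem{TDJ}
H.~Taghavian, R.~Drummond, and M.~Johansson, ``When are selector control strategies optimal for constrained monotone systems?'' arXiv preprint, 2023.

\bibitem{AAC}
K.~Agbo~Bidi, L.~Almeida, and J.-M. Coron, ``Global stabilization of sterile insect technique model by feedback laws,'' arXiv preprint, 2023.

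\bibitem{B24}
P.-A. Bliman, ``Basic offspring number and robust feedback design for the biological control of vectors by sterile insect release technique,'' arXiv:2410.23729, 2024.

\bibitem{Coppel}
W.~A. Coppel, \emph{Stability and Asymptotic Behavior of Differential Equations}. Heath, 1965.

\bibitem{Smith}
H.~L. Smith, \emph{Monotone Dynamical Systems}, Mathematical Surveys and Monographs, vol.~41. American Mathematical Society, 1995.

\end{thebibliography}

\end{document}
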